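# A Computational Paradox: Under the LWE Assumption, a Linear Bayes' Rule May Be Learnable in Polynomial Time from a Partially Classified Sample but Not from a Completely Classified One

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Ahfock and McLachlan found that, for two normal classes, a sample whose difficult cases are unlabelled can yield a better classifier than a completely classified sample. Their gain is a constant factor in an excess error that vanishes in either case. We assume only a linear Bayes' rule of finite precision, and ask for the smallest error rate that can be guaranteed in polynomial time. Our lower bounds assume the subexponential hardness of Learning with Errors (LWE).

Call the absolute difference between the two posterior probabilities the certainty of a feature, and suppose that its distribution has support $[0,1]$. A completely classified sample then guarantees nothing better than $1/2$, however small the Bayes error. Now let the odds of a missing label be a continuous, concave, nonincreasing and nonconstant function of the certainty. We determine the best error rate exactly, and it is always below $1/2$. For odds proportional to the entropy, it tends to half the conditional entropy of the label, in bits, as the proportion of missing labels tends to zero.

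For any distribution of the certainty, and any missing-label probability that is a function of it and is bounded away from one, we give upper and lower bounds, which need not coincide. They show that the Bayes error can be approached in polynomial time if and only if the conditional Bayes error is an affine function of the odds.

## 1 Introduction

We study the training of a two-class classifier on a sample in which every feature vector is recorded but some class labels are not. When the labels are lost completely at random, efficiency is lost with them (O'Neill, 1978). Ahfock and McLachlan (2019) observed that labels tend instead to be missing where classification is difficult. For two normal classes with a common covariance matrix, they showed that the Fisher information in the missing-label indicators can exceed that in the lost labels.

This paradox has since been extended to exponential mixtures (Zhou et al., 2026), to several classes (Setoudehtazangi and McLachlan, 2026), to general and possibly misspecified likelihoods (Wang et al., 2026), and to high-dimensional factor models (Wu et al., 2026). All of these analyses work with a parametric likelihood for the classes and the missingness. They leave open what the pattern of missing labels is worth when there is no such model.

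Here we keep only the linearity of the Bayes' rule. The features may have any distribution, and the posterior probability $\tau(\mathbf y)$ of the first class may vary arbitrarily on each side of the boundary. Information is not scarce in this setting. In $p$ dimensions, minimizing the training error over $O(p/\varepsilon^2)$ classified observations comes within $\varepsilon$ of the Bayes error (Vapnik, 1998). The obstacle is computation, and we show that missing labels can remove it.

More specifically, let $\nu$ be the distribution of the certainty $s=|2\tau(\mathbf Y)-1|$, and let $q(s)$ be the probability of a missing label. Write ${\rm err}_0$ for the Bayes error and ${\rm err}_{\rm poly}(\nu,q)$ for the smallest expected error rate that can be guaranteed in polynomial time. Suppose that $\nu$ has support $[0,1]$, as it does for two normal classes, and that the LWE assumption of Section 2 holds. For a completely classified sample,

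$$
{\rm err}_{\rm poly}(\nu,0)=\tfrac12 . \tag{1}
$$

Now let the odds of a missing label be $\exp(\xi_0)\,u(s)$, where $u$ is continuous, concave and nonincreasing, with $u(0)=1$ and $u(1)=0$. We find ${\rm err}_{\rm poly}(\nu,q)$ exactly. With $\bar u=\int u\,d\nu$, it satisfies

$$
\tfrac12\bar u\ \le\ {\rm err}_{\rm poly}(\nu,q)\ \le\ \tfrac12\bar u+\exp(\xi_0)\left(\tfrac12\bar u-{\rm err}_0\right). \tag{2}
$$

For $u(s)=1-s$, both bounds equal ${\rm err}_0$. The loss of an arbitrarily small proportion of the labels therefore takes the attainable error rate from that of a coin toss to that of the Bayes' rule. The upper bound needs no hardness assumption, and the algorithm does not fit a model for $q$. Both (1) and (2) follow from Theorem 1, which applies to every $\nu$ and every $q$ bounded away from one.

With no missing labels, our problem is known as learning a halfspace with Massart noise. Diakonikolas et al. (2019) attained error $\eta+\varepsilon$ in polynomial time, where $\eta$ bounds the conditional Bayes error at every feature. They asked whether one could instead attain an error that tends to zero with ${\rm err}_0$. Diakonikolas and Kane (2022) showed that statistical query algorithms cannot, and Nasser and Tiegel (2022) showed that $\eta$ is optimal for such algorithms. Diakonikolas et al. (2022) proved a lower bound of a constant multiple of $\eta$ for all efficient algorithms under LWE. By (2), the guarantee that was asked for becomes available when labels are missing with odds proportional to the entropy.

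Our proofs build on this work, and we identify the borrowed ideas where they are used. In other related work, Yan et al. (2016) used abstentions to reduce the number of queries in active learning. Berthon et al. (2021) used reported confidence scores to correct instance-dependent label noise.

## 2 Two-Class Linear Discrimination

Let $\mathbf Y\in\mathbb R^p$ be the feature vector and $Z\in\{-1,1\}$ its class label. Put

$$
\tau(\mathbf y)={\rm pr}\{Z=1\mid \mathbf Y=\mathbf y\},\qquad r(\mathbf y)=2\tau(\mathbf y)-1,\qquad s(\mathbf y)=|r(\mathbf y)|.
$$

The conditional Bayes error at $\mathbf y$ is $\{1-s(\mathbf y)\}/2$. If $s(\mathbf Y)$ has distribution $\nu$ with mean $\bar s$, then ${\rm err}_0=(1-\bar s)/2$.

For a positive integer $b$, let $\mathcal P(p,b,\nu)$ be the set of distributions of $(\mathbf Y,Z)$ with the following two properties. First, $s(\mathbf Y)$ has distribution $\nu$. Second, there is a discriminant function $d(\mathbf y)=\beta_0+\boldsymbol\beta_1^T\mathbf y$, with $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_1^T)^T$ of unit length, such that almost surely

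$$
r(\mathbf Y)\,d(\mathbf Y)\ge0,\qquad |d(\mathbf Y)|\ge2^{-b},\qquad \|(1,\mathbf Y^T)\|\le2^b. \tag{3}
$$

The first condition in (3) says that $R_0={\rm sign}\,d$ is a Bayes' rule. The other two fix the numerical precision of the problem. Running times will be polynomial in $b$, so features may lie exponentially close to the boundary.

A *polynomial-time learner* is a randomized algorithm that is given $p$ and $b$, draws independent training observations, and returns a possibly randomized rule $\hat R$ with values $\pm1$. Training and evaluation must each take time polynomial in $p$ and $b$. Real numbers are read digit by digit, and the rule need not be linear.

Our lower bounds use the following form of the LWE problem of Regev (2009). A secret $\boldsymbol\sigma$ is drawn uniformly from $\{-1,1\}^k$. The *LWE source* produces independent pairs $(\mathbf a,c)$, where $\mathbf a$ is uniform on $[-\frac12,\frac12)^k$ and

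$$
c=\boldsymbol\sigma^T\mathbf a+k^{-3}N \pmod 1,
$$

with $N$ an independent standard normal variable. In the *null source*, $c$ is uniform modulo 1 and independent of $\mathbf a$.

**LWE assumption.** *No algorithm with running time $2^{O(k^{2/3})}$ identifies the source, with error probability at most $1/3$ under each source, for all large $k$.*

This follows from the standard subexponential hardness assumption for LWE over the integers modulo a polynomially large number (Diakonikolas et al., 2022, Assumption 2.4 and Lemma 2.5). Their lemma gives hardness of the above problem for any exponent below one in place of $2/3$, and for noise of order any fixed negative power of $k$. Smaller noise can be raised to the level $k^{-3}$ by adding independent noise.

## 3 Mechanisms for the Missing Labels

Let $M=1$ if the label is missing and $M=0$ otherwise. A *mechanism* is a measurable function $q:[0,1]\to[0,1)$ with $q_{\max}=\sup q<1$, and we assume that

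$$
{\rm pr}\{M=1\mid\mathbf Y,Z\}=q\{s(\mathbf Y)\}.
$$

The learner observes $(\mathbf Y,V)$, where $V=(1-M)Z\in\{-1,0,1\}$. Complete classification is the case $q=0$. The error rate ${\rm err}(\hat R)={\rm pr}\{\hat R(\mathbf Y)\ne Z\}$ always refers to the whole population, including the features that would have gone unlabelled.

We define ${\rm err}_{\rm poly}(\nu,q)$ as the infimum, over polynomial-time learners, of

$$
\sup_{p,b}\ \sup_{\mathcal P(p,b,\nu)}E\{{\rm err}(\hat R)\}.
$$

Write $\omega(s)=q(s)/\{1-q(s)\}$ for the odds of a missing label, $\gamma=\int q\,d\nu$ for the expected proportion missing, and $\bar\omega=\gamma/(1-\gamma)$. Let $e(s)$ be the Shannon entropy of the probabilities $(1\pm s)/2$. Three mechanisms in the literature are

$$
\log\omega(s)=\xi_0+\xi_1e(s)\qquad(\xi_1>0), \tag{4}
$$

$$
\log\omega(s)=\xi_0+\xi_1\Big(\log\frac{1+s}{1-s}\Big)^2\qquad(\xi_1<0), \tag{5}
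$$

$$
\log\omega(s)=\xi_0+\xi_1\log\{e(s)/\log2\}\qquad(\xi_1>0). \tag{6}
$$

Models (4) and (5) are those of Ahfock and McLachlan (2019), with their discriminant function written as the posterior log odds. Model (6) is used, for example, by Wu et al. (2026).

In (6), $\omega$ is concave for $\xi_1\le1$, because $e$ is concave. In (4), it is concave for $\xi_1\le2$. Indeed, at $s=\tanh x$ we have $\omega''=\xi_1\omega\,(\xi_1x^2-\cosh^2x)$, and $\cosh^2x\ge2x^2$.

## 4 Error Rates Attainable in Polynomial Time

The quantity $E\{V\hat R(\mathbf Y)\}$ measures the agreement of a rule with the observed labels. For the Bayes' rule it equals

$$
a_0=\int(1-q)s\,d\nu .
$$

With $\ell$ ranging over affine functions, define

$$
\begin{aligned}
a_1&=\sup\{(1-\gamma)\ell(\bar\omega):\ |\ell(\omega(s))|\le s\ \text{ for $\nu$-almost all } s\},\\
a_2&=\sup\{(1-\gamma)\ell(\bar\omega):\ \ell(\omega(s))\le s\ \text{ for $\nu$-almost all } s\}.
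\end{aligned} \tag{7}
$$

Since $(1-\gamma)\ell(\bar\omega)=\int(1-q)\ell(\omega)\,d\nu$, we have $0\le a_1\le a_2\le a_0$.

For any rule, let $\phi(s)$ be the probability that it disagrees with $R_0$, given $s(\mathbf Y)=s$. Then

$$
{\rm err}(\hat R)={\rm err}_0+\int s\phi\,d\nu,\qquad E\{V\hat R(\mathbf Y)\}=a_0-2\int(1-q)s\phi\,d\nu. \tag{8}
$$

Accordingly, for $a\le a_0$ we put

$$
\begin{aligned}
G(a)&=\sup\Big\{\int s\phi\,d\nu:\ 0\le\phi\le1,\ \ 2\int(1-q)s\phi\,d\nu\le a_0-a\Big\},\\
F(a)&=\min\{\tfrac12,\ {\rm err}_0+G(a)\}.
\end{aligned} \tag{9}
$$

**Theorem 1 (Main Result).** *For every distribution $\nu$ on $[0,1]$ and every mechanism $q$,*

$$
{\rm err}_{\rm poly}(\nu,q)\le F(a_1).
$$

*Under the LWE assumption, also*

$$
{\rm err}_{\rm poly}(\nu,q)\ge F(a_2).
$$

**Remark 1.** If $q$ is nonincreasing, the Neyman–Pearson lemma shows that the supremum in (9) is attained by the indicator of an interval $[0,t)$, possibly with a fractional value at $t$. Evaluating $F$ then requires only one-dimensional integrals. Section 5 gives conditions under which $a_1=a_2$.

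### 4.1 Proof of the upper bound

The idea is to use the missing-label indicator to estimate a lower bound on the reliability of the label at each feature.

**Lemma 1.** *There is an algorithm with the following property. It is given positive integers $p$, $b$, $L$ and $1/\varepsilon$, and runs in time polynomial in them. Suppose that (3) holds and that, for some unknown $\alpha_0,\alpha_1\in[-L,L]$, the variable $W=\alpha_0(1-M)+\alpha_1M$ satisfies*

$$
|E(W\mid\mathbf Y)|\le R_0(\mathbf Y)\,E(V\mid\mathbf Y)\quad\text{almost surely}. \tag{10}
$$

*Then, with probability at least $1-\varepsilon$, the algorithm returns a rule with $E\{V\hat R(\mathbf Y)\}\ge E(W)-\varepsilon$.*

The proof combines the modified perceptron of Blum et al. (1998), the rescaling of Dunagan and Vempala (2008), and the stagewise allocation of Diakonikolas et al. (2019). The random variable $W$ replaces the constant $1-2\eta$ in the loss function of the last paper.

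**Proof of Lemma 1.** Put $m=p+1$ and

$$
h=2^{-2b-3},\quad \lambda=\frac1{12m^2},\quad\theta=\frac{\lambda\varepsilon}8,\quad\zeta=\frac{\theta}{4m^2},\quad\eta=\frac{\theta}{18mL^2},\quad\varepsilon'=\frac{\varepsilon}{8L}.
$$

Let $\mathbf X$ be $2^{-b-1}(1,\mathbf Y^T)^T$, rounded to a dyadic vector with error at most $2h$ in norm. Let $\tilde{\mathbf X}$ be $\mathbf X$ plus $h$ times an independent vector chosen uniformly from the $2m$ signed coordinate vectors. By (3),

$$
R_0(\mathbf Y)\,\boldsymbol\beta^T\tilde{\mathbf X}\ge h,\qquad h\le\|\tilde{\mathbf X}\|\le2. \tag{11}
$$

The rule is a list of stages. A stage consists of an invertible matrix $\mathbf A$ and a unit vector $\mathbf w$. A feature that reaches the stage draws a fresh $\tilde{\mathbf X}$ and forms $\mathbf U=\mathbf A\tilde{\mathbf X}/\|\mathbf A\tilde{\mathbf X}\|$. With probability $|\mathbf w^T\mathbf U|$ it is allocated to class ${\rm sign}(\mathbf w^T\mathbf U)$, and otherwise it passes on. A feature that passes every stage is allocated by a coin toss.

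Suppose for now that $\alpha_0$ and $\alpha_1$ are known. Let $E'$ denote expectation conditional on passing all the stages built so far. We build the next stage as follows, starting with $\mathbf A=\mathbf I$.

*Step 1: finding a direction.* Define

$$
\mathbf g(\mathbf w)=E'[\{V-W\,{\rm sign}(\mathbf w^T\mathbf U)\}\mathbf U],\qquad
\Phi(\mathbf w)=\mathbf w^T\mathbf g(\mathbf w)=E'\{V\mathbf w^T\mathbf U-W|\mathbf w^T\mathbf U|\}.
$$

Let $\boldsymbol\beta_A$ be the unit vector in the direction of $(\mathbf A^{-1})^T\boldsymbol\beta$. By (11), $\boldsymbol\beta_A^T\mathbf U$ has sign $R_0(\mathbf Y)$. Given $\mathbf Y$, the randomness of the stages is independent of $(V,W)$. Hence (10) gives, for every $\mathbf w$,

$$
\boldsymbol\beta_A^T\mathbf g(\mathbf w)\ge E'\big[\{R_0(\mathbf Y)E(V\mid\mathbf Y)-|E(W\mid\mathbf Y)|\}\,|\boldsymbol\beta_A^T\mathbf U|\big]\ge0. \tag{12}
$$

Let $\hat{\mathbf g}$ be an estimate of $\mathbf g$ with error at most $\zeta$ in norm, so that $\|\hat{\mathbf g}\|\le3L$. From each signed coordinate vector, iterate $\mathbf w\leftarrow\mathbf w+\eta\hat{\mathbf g}(\mathbf w)$ for at most $n_1=2m/(\eta\theta)$ steps. Stop if $\mathbf w\ne\mathbf 0$ and $\mathbf w^T\hat{\mathbf g}(\mathbf w)\ge-\theta\|\mathbf w\|$.

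One starting point has $\boldsymbol\beta_A^T\mathbf w\ge1/m$. Throughout that run, (12) gives

$$
\|\mathbf w\|\ge\boldsymbol\beta_A^T\mathbf w\ge1/m-n_1\eta\zeta=1/(2m).
$$

Each step that it takes therefore reduces $\|\mathbf w\|^2$ by at least

$$
2\eta\theta\|\mathbf w\|-9L^2\eta^2\ge\eta\theta/(2m)=1/n_1 .
$$

As $\|\mathbf w\|^2$ starts at one and stays positive, this run stops. Take any run that stops and normalize its $\mathbf w$. We obtain a unit vector with

$$
\Phi(\mathbf w)\ge-2\theta. \tag{13}
$$

*Step 2: accepting or rescaling.* Estimate $E'|\mathbf w^T\mathbf U|$ to within $\lambda/2$. If the estimate is at least $3\lambda/2$, append the stage $(\mathbf A,\mathbf w)$. This stage allocates a proportion at least $\lambda$ of the features that reach it. Otherwise $E'|\mathbf w^T\mathbf U|\le2\lambda$, and we replace $\mathbf A$ by $(\mathbf I+\mathbf w\mathbf w^T)\mathbf A$ and return to Step 1.

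A replacement doubles $\det\mathbf A$. It increases $E'\log\|\mathbf A\tilde{\mathbf X}\|$ by

$$
\tfrac12E'\log\{1+3(\mathbf w^T\mathbf U)^2\}\le3\lambda=1/(4m^2).
$$

After $j$ replacements we always have $\|\mathbf A\tilde{\mathbf X}\|\ge\|\tilde{\mathbf X}\|\ge h$. By Hadamard's inequality, some column of $\mathbf A$ has norm at least $2^{j/m}$. Whatever the value of $\mathbf X$, one of the two perturbations along that coordinate gives $\|\mathbf A\tilde{\mathbf X}\|\ge h2^{j/m}$. This perturbation has probability $1/(2m)$, so

$$
\log h+\frac{j\log2}{2m^2}\le E'\log\|\mathbf A\tilde{\mathbf X}\|\le\log2+\frac j{4m^2}.
$$

Thus a stage is appended after at most $11m^2\log(2/h)$ replacements.

*Step 3: ending the list.* Before building each stage, estimate to within $\varepsilon'/2$ the probability of passing all the existing stages. End the list if the estimate is at most $3\varepsilon'/2$. The true probability is at least $\varepsilon'$ whenever we continue, and at most $2\varepsilon'$ when we end. There are at most $1+\lambda^{-1}\log(1/\varepsilon')$ stages.

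Let $\pi_j$ be the probability of reaching stage $j$. The features allocated there have probability at least $\lambda\pi_j$, so $\sum_j\pi_j\le1/\lambda$. They contribute $\pi_j\Phi(\mathbf w)$ to $E\{V\hat R(\mathbf Y)-W\}$, with $\Phi$ and $\mathbf w$ those of stage $j$. The features allocated by a coin toss contribute at least $-2L\varepsilon'$. By (13),

$$
E\{V\hat R(\mathbf Y)\}-E(W)\ge-2\theta/\lambda-2L\varepsilon'=-\varepsilon/2.
$$

*Step 4: implementation.* The procedure uses polynomially many expectations of polynomially bounded variables, conditional on events of probability at least $\varepsilon'$. By Hoeffding's inequality, fresh samples of polynomial size estimate all of them to half the required accuracy, with total failure probability at most $\varepsilon/4$.

We round the estimates to a fixed dyadic grid. The unnormalized vectors $\mathbf w$ and the matrices $\mathbf A$ are then rational with polynomially many digits. The allocation probabilities can be computed accurately enough to change the failure probability and the final agreement by at most $\varepsilon/4$ each.

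As $\alpha_0$ and $\alpha_1$ are unknown, we run the procedure at every point of a grid of spacing $\zeta/2$ in $[-L,L]^2$. We abandon any run that exceeds the bounds above. At the nearest grid point, $\mathbf g$ changes by at most $\zeta/2$, so the preceding analysis applies to that run. Finally, we estimate $E\{V\hat R(\mathbf Y)\}$ for all the resulting rules to within $\varepsilon/8$, with failure probability at most $\varepsilon/4$, and return the best. ∎

Now take $\ell(\omega)=\alpha_0+\alpha_1\omega$ admissible for $a_1$ in (7), with $(1-\gamma)\ell(\bar\omega)\ge a_1-\varepsilon$. Then

$$
E(W\mid\mathbf Y)=(1-q)\ell(\omega),\qquad R_0(\mathbf Y)E(V\mid\mathbf Y)=(1-q)s,
$$

so (10) holds. Lemma 1 and (8) give $E\{{\rm err}(\hat R)\}\le{\rm err}_0+G(a_1-2\varepsilon)+\varepsilon$.

Multiplying a feasible $\phi$ in (9) by a constant shows that

$$
G(a-2\varepsilon)\le G(a)+\varepsilon/(1-q_{\max}).
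$$

Since $\varepsilon$ is arbitrarily small and a coin toss has error rate $1/2$, the upper bound follows. ∎

### 4.2 Proof of the lower bound

We need two distributions that are hard to tell apart, although a polynomial of low degree nearly separates them. The next lemma is proved in the Appendix.

**Lemma 2.** *Fix a rational $\delta\in(0,1)$. For all large $k$ and every $\boldsymbol\sigma\in\{-1,1\}^k$, there are probability measures $\mu_0,\mu_1$ on $Q=[-\frac12,\frac12]^k$ and a polynomial $f$ of degree at most $D=O(\sqrt k)$ with the following properties. Here $H=\{f>0\}$, and $D$ does not depend on $\boldsymbol\sigma$.*

*(i) $\mu_1(H)=1$, $\mu_0(H)\le\delta$, and $\mu_1\ge(1-\delta)\mu_0$ as measures on $H$.*

*(ii) The coefficient vector of $f$ has unit length, and $|f|\ge2^{-k}$ almost surely under $\mu_0$ and $\mu_1$.*

*(iii) For $i=0,1$ there is a sampling procedure, not depending on $\boldsymbol\sigma$, that runs in time $2^{O(\sqrt k)}$. Given the LWE source, its output is within $2^{-k}$ of $\mu_i$ in total variation. Given the null source, its output is uniform on $Q$.*

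There is nothing to prove if $F(a_2)={\rm err}_0$. Otherwise fix $e_1$ with ${\rm err}_0<e_1<F(a_2)$. Suppose that a polynomial-time learner guarantees expected error at most $e_1-\varepsilon$, for some rational $\varepsilon>0$. We shall use it to contradict the LWE assumption.

By scaling down a nearly optimal function in (9), we can choose $\phi$ with $0\le\phi\le1$ such that

$$
\int s\phi\,d\nu=e_1-{\rm err}_0,\qquad a:=a_0-2\int(1-q)s\phi\,d\nu\in(a_2,a_0). \tag{14}
$$

*Step 1: imitating both sides of the boundary from one side.* For $r\in[-1,1]$, let

$$
\mathbf v(r)=\big(\tfrac12(1-q)(1+r),\ \tfrac12(1-q)(1-r),\ q\big),\qquad q=q(|r|).
$$

This is the distribution of $V$ on $(1,-1,0)$ at a feature with $r(\mathbf y)=r$. Put

$$
\mathbf v_0=\int\mathbf v(-s)\phi\,d\nu,\qquad\mathbf v_1=\int\mathbf v(s)(1-\phi)\,d\nu.
$$

Let $\mathcal C$ be the convex cone of all vectors $\int\mathbf v(s)\chi\,d\nu$ with $\chi$ bounded and nonnegative. We claim that $\mathbf v_0+\mathbf v_1$ is in the relative interior of $\mathcal C$.

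If not, there is a linear functional $\mathcal L$ that is nonnegative on $\mathcal C$, nonpositive at $\mathbf v_0+\mathbf v_1$, and not identically zero on $\mathcal C\cup\{\mathbf v_0+\mathbf v_1\}$ (Rockafellar, 1970, Theorems 11.3 and 11.7). We can write $\mathcal L\{\mathbf v(r)\}=(1-q)\{\lambda r-\ell(\omega)\}$ for a real $\lambda$ and an affine $\ell$. Then $\ell(\omega(s))\le\lambda s$ for $\nu$-almost all $s$, and

$$
\mathcal L(\mathbf v_0+\mathbf v_1)=\lambda a-(1-\gamma)\ell(\bar\omega).
$$

There are three cases.

- If $\lambda>0$, this is at least $\lambda(a-a_2)>0$, by the definition of $a_2$.
- If $\lambda<0$, it exceeds $\lambda a_0-(1-\gamma)\ell(\bar\omega)=\int\mathcal L\{\mathbf v(s)\}\,d\nu\ge0$.
- If $\lambda=0$, it equals $\int\mathcal L\{\mathbf v(s)\}\,d\nu$. This is nonpositive only if $\mathcal L$ vanishes on $\mathcal C$ and at $\mathbf v_0+\mathbf v_1$.

Each case gives a contradiction, which proves the claim.

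Since $\mathbf v_1\in\mathcal C$, we have $\mathbf v_0+(1-\delta_0)\mathbf v_1\in\mathcal C$ for some $\delta_0\in(0,1)$. Let $\chi_0$ represent this vector, and put $\Gamma=1+\sup\chi_0$. Fix a rational $\delta\in(0,\delta_0]$ with $2\delta(1+\Gamma)\le\varepsilon$. Then $\chi=\chi_0+(\delta_0-\delta)(1-\phi)$ satisfies

$$
\int\mathbf v(s)\chi\,d\nu=\mathbf v_0+(1-\delta)\mathbf v_1,\qquad0\le\chi\le\Gamma. \tag{15}
$$

*Step 2: the hard distribution.* Apply Lemma 2 with this $\delta$. Let $\Lambda_-$ be the image of the measure $\phi\nu$ under $s\mapsto-s$, and let $\Lambda_+=(1-\phi)\nu$. Define two measures for a pair $(\mathbf x,r)\in Q\times[-1,1]$:

$$
\begin{aligned}
P_0&=\mu_0\otimes\Lambda_-+\mu_1\otimes\Lambda_+,\\
P_1&=\mu_0|_{H^c}\otimes\Lambda_-+\mu_0|_H\otimes(\chi\nu)+\{\mu_1-(1-\delta)\mu_0|_H\}\otimes\Lambda_+ .
\end{aligned}
$$

Lemma 2(i) shows that $P_1$ is nonnegative and that $rf(\mathbf x)\ge0$ under it. If $V$ is drawn from $\mathbf v(r)$, then (15) shows that $(\mathbf x,V)$ has distribution $\mu_0\otimes\mathbf v_0+\mu_1\otimes\mathbf v_1$ under both measures. In particular, $P_1$ is a probability measure.

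The distribution $\nu_1$ of $|r|$ under $P_1$ satisfies $\nu_1\le(1+\delta\Gamma)\nu$. Put

$$
P_2=\frac{P_1+\mu_1\otimes\{(1+\delta\Gamma)\nu-\nu_1\}}{1+\delta\Gamma}.
$$

Under $P_2$, the variable $|r|$ has distribution exactly $\nu$, and $rf(\mathbf x)\ge0$. Moreover, $(\mathbf x,V)$ has distribution

$$
\mu_0\otimes\mathbf v_0'+\mu_1\otimes\mathbf v_1' \tag{16}
$$

for some probability vector $(\mathbf v_0',\mathbf v_1')$ with six entries. In the $L^1$ norm,

$$
\|P_2-P_0\|\le\|P_1-P_0\|+\|P_2-P_1\|\le2\delta+2\delta\Gamma\le\varepsilon. \tag{17}
$$

*Step 3: making $r$ a function of the feature.* Let $\mathbf Y$ consist of all monomials in $\mathbf x$ of degrees $1$ to $D$, together with a variable $U$ that is uniform on $[0,1)$ and independent of $\mathbf x$. Then $p=\exp\{O(\sqrt k\log k)\}$, and $f(\mathbf x)$ is an affine function of $\mathbf Y$.

Let $\mathcal Q_{\mathbf x}$ be the conditional quantile function of $r$ given $\mathbf x$ under $P_2$. For an integer $J$ and shifts $\vartheta_0,\dots,\vartheta_{J-1}\in[0,1)$, define

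$$
r(\mathbf Y)=\mathcal Q_{\mathbf x}\big(JU+\vartheta_{\lfloor JU\rfloor}\bmod1\big),\qquad\tau(\mathbf Y)=\{1+r(\mathbf Y)\}/2.
$$

For every choice of the shifts, $(\mathbf x,r)$ has distribution $P_2$. By Lemma 2(ii), the distribution of $(\mathbf Y,Z)$ lies in $\mathcal P(p,k,\nu)$ for large $k$. The learner's guarantee therefore applies to it.

The learner uses at most $n$ observations, where $n$ is polynomial in $p$ and $k$ and does not depend on $J$. Average its guarantee over independent uniform shifts. With probability at least $1-(n+1)^2/J$, the training points and the test point have distinct values of $\lfloor JU\rfloor$. On this event the arguments of the quantile functions are independent and uniform, given all the features. Letting $J\to\infty$, we conclude that the guarantee also holds when $(\mathbf x,r)$ is drawn from $P_2$ and $U$ is independent of both.

*Step 4: distinguishing the sources.* In this last experiment, let $\psi(\mathbf x)\in[-1,1]$ be the mean of $\hat R(\mathbf Y)$ given $\mathbf x$, averaged also over the training sample. The guarantee says that

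$$
E_{P_2}\{r\psi(\mathbf x)\}\ge1-2e_1+2\varepsilon .
$$

On the other hand, (14) gives

$$
E_{P_0}\{r\psi(\mathbf x)\}=(1-2e_1)\int\psi\,d\mu_1+(e_1-{\rm err}_0)\Big(\int\psi\,d\mu_1-\int\psi\,d\mu_0\Big).
$$

Since $1-2e_1>0$ and $0<e_1-{\rm err}_0\le1$, it follows from (17) that

$$
\int\psi\,d\mu_1-\int\psi\,d\mu_0\ge\varepsilon. \tag{18}
$$

Given an unknown source, consider as candidates for $(\mathbf v_0',\mathbf v_1')$ all probability vectors whose entries are multiples of $1/\lceil100n/\varepsilon\rceil$. For each candidate, perform the following trial $k$ times independently.

1. Generate a training sample by drawing each pair $(i,V)$ from the candidate, $\mathbf x$ from procedure $i$ of Lemma 2, and $U$ uniformly.
2. Run the learner, enforcing its time bounds.
3. Apply the resulting rule to a fresh point from procedure 1 and to one from procedure 0. Record the first output minus the second.

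Declare the source to be LWE if, for some candidate, the average recorded difference exceeds $\varepsilon/4$.

Under the null source, both test points have the same distribution, so every difference has mean zero. Under the LWE source, the nearest candidate reproduces a training sample from (16), and the two test points, to within $0.06\varepsilon+o(1)$ in total variation. By (18), its mean difference is at least $\varepsilon/2$ for large $k$.

There are $\exp\{O(\sqrt k\log k)\}$ candidates. By Hoeffding's inequality, each average deviates from its mean by $\varepsilon/4$ or more with probability exponentially small in $k$. The test therefore has vanishing error probabilities, and it runs in time $\exp\{O(\sqrt k\log k)\}$. This contradicts the LWE assumption and completes the proof of Theorem 1. ∎

## 5 Comparison with Complete Classification

We first evaluate the bounds when the missing labels are uninformative.

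**Corollary 1.** *Let $q$ be constant, and let $s_{\min}$ be the smallest point in the support of $\nu$. Under the LWE assumption, ${\rm err}_{\rm poly}(\nu,q)=(1-s_{\min})/2$.*

**Proof.** Here $a_1=a_2=(1-\gamma)s_{\min}$ and $G(a_1)=(\bar s-s_{\min})/2$. ∎

This is the familiar threshold for Massart noise, and it gives (1) when $s_{\min}=0$. The next theorem shows how informative missingness changes it.

**Theorem 2.** *Let $\nu$ have support $[0,1]$, and let $q$ be a continuous nonincreasing mechanism. Suppose that $\{\omega(0)-\omega(s)\}/s$ attains a positive maximum $\kappa$ over $(0,1]$, at $s=s_*$. Put*

$$
a_*=\frac{q(0)-\gamma}{\kappa\{1-q(0)\}}.
$$

*(i) If $\gamma\ge q(s_*)$, then $a_1=a_2=a_*$. Hence, under the LWE assumption,*

$$
{\rm err}_{\rm poly}(\nu,q)=F(a_*).
$$

*(ii) If $\kappa\le1+\omega(0)$, then ${\rm err}_{\rm poly}(\nu,q)\le F(a_*)<1/2$.*

*(iii) If $\omega$ is concave and nonconstant, the maximum is attained at $s_*=1$ and the conditions in (i) and (ii) both hold. With $u=\{\omega-\omega(1)\}/\{\omega(0)-\omega(1)\}$ and $\bar u=\int u\,d\nu$,*

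$$
\tfrac12\bar u\le F(a_*)\le\tfrac12\bar u+\omega(0)\left(\tfrac12\bar u-{\rm err}_0\right).
$$

**Proof of Theorem 2.** Let $\ell_*(x)=\{\omega(0)-x\}/\kappa$ and $\psi(s)=\ell_*(\omega(s))$. Then $0\le\psi(s)\le s$ and $\int(1-q)\psi\,d\nu=a_*$. Hence $a_1\ge a_*$, and ${\rm err}_{\rm poly}(\nu,q)\le F(a_*)$.

(i) Let $\ell$ be admissible for $a_2$. By continuity and the assumption on the support, $\ell(\omega(s))\le s$ for all $s$. Thus $\ell\le\ell_*$ at both $\omega(0)$ and $\omega(s_*)$. Since $\bar\omega$ lies between these points, $\ell(\bar\omega)\le\ell_*(\bar\omega)$. Hence $a_2\le a_*$.

(ii) Let $\phi$ be feasible for $G(a_*)$ and put $t=s(1-2\phi)\le s$. The constraint in (9) becomes $\int(1-q)(t-\psi)\,d\nu\ge0$. The weight $\lambda=\{1+\omega(0)\}(1-q)$ satisfies $\lambda-1=\kappa(1-q)\psi\ge0$. Therefore

$$
\int t\,d\nu\ge\int\{t-\lambda(t-\psi)\}\,d\nu\ge\int\{\lambda\psi-(\lambda-1)s\}\,d\nu=\int(1-q)\psi\,\{1+\omega(0)-\kappa s\}\,d\nu .
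$$

The last integrand is nonnegative, and it is positive on an interval. The integral is thus a positive number not depending on $\phi$. As ${\rm err}_0+\int s\phi\,d\nu=(1-\int t\,d\nu)/2$, we obtain $F(a_*)<1/2$.

(iii) Concavity makes $\{\omega(0)-\omega(s)\}/s$ nondecreasing. So we may take $s_*=1$, and then $\kappa=\omega(0)-\omega(1)\le\omega(0)$ and $\gamma\ge q(1)$. Also $\psi=1-u$, so that $\int(s-\psi)\,d\nu=\bar u-2\,{\rm err}_0$.

The function $\phi=(s-\psi)/(2s)$, with $\phi(0)=0$, is feasible for $G(a_*)$, and it gives the lower bound. The upper bound follows from

$$
G(a_*)\le\frac{a_0-a_*}{2\{1-q(0)\}}\le\tfrac12\{1+\omega(0)\}\int(s-\psi)\,d\nu. \qquad ∎
$$

Table 1 lists the consequences for three standard measures of uncertainty. The limit for the entropy is the classical upper bound on the Bayes error of Hellman and Raviv (1970). The limit for the Gini index is the asymptotic error rate of the nearest-neighbour rule (Cover and Hart, 1967). Both now appear as exact limits of efficient learning.

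| Odds of a missing label | Limit of ${\rm err}_{\rm poly}$ as $\xi_0\to-\infty$ | Value in the example |
|---|---|---|
| zero or constant | $1/2$ | 0.5 |
| $\exp(\xi_0)\,e(s)/\log2$ | $E\{e(s)\}/(2\log2)$ | 0.0036 |
| $\exp(\xi_0)\,4\tau(1-\tau)$ | $2E\{\tau(1-\tau)\}$ | 0.0033 |
| $\exp(\xi_0)\,2\min(\tau,1-\tau)$ | ${\rm err}_0$ | 0.0025 |

*Table 1: Best error rates in polynomial time under the LWE assumption, for $\nu$ with support $[0,1]$. The first and last rows hold for every $\xi_0$. In the example, $\nu$ has mass 0.99 at $s=1$ and the rest is uniform on $[0,1]$.*

In the example, take odds equal to the entropy in bits. Fewer than one label in two hundred is then missing on average, and (2) gives an error rate below $0.005$. With all the labels present, no rate below $0.5$ can be guaranteed.

**Remark 2.** Theorem 2(iii) covers (4) with $\xi_1\le2$ and (6) with $\xi_1\le1$. In all of (4)–(6), for any permitted $\xi_1$, we have $\omega(0)-\omega(s)=O(s^2)$. Hence $s_*$ exists and does not depend on $\xi_0$, while $\kappa$ is proportional to $\exp(\xi_0)$. Part (ii) therefore applies once $\xi_0$ is sufficiently negative. Part (i) applies, for instance, when $\nu$ is that of two equally likely normal classes with a sufficiently small positive Mahalanobis distance, since $\gamma$ is then close to $q(0)$.

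**Remark 3.** For odds $\exp(\xi_0)u(s)$ as in (2), the coefficients of $\ell_*$ are $1$ and $-\exp(-\xi_0)$. Lemma 1 is polynomial in their size. The upper bound in (2) thus remains attainable, to any fixed accuracy, when $\exp(\xi_0)$ is a fixed negative power of $p$. The proportion of missing labels then vanishes as the dimension grows.

Although the two bounds in Theorem 1 can differ, they always agree on whether the Bayes error is attainable.

**Theorem 3.** *Under the LWE assumption, for every $\nu$ and every mechanism $q$, we have ${\rm err}_{\rm poly}(\nu,q)={\rm err}_0$ if and only if there is an affine function $\ell$ with*

$$
s=\ell(\omega(s))\quad\text{for $\nu$-almost all }s. \tag{19}
$$

**Proof of Theorem 3.** If (19) holds, then $a_1=a_0$ and $G(a_1)=0$.

Suppose that (19) fails. Then $\bar s>0$, since otherwise $\ell=0$ would satisfy it, and so ${\rm err}_0<1/2$. If $a_2=a_0$, there would be admissible functions $\ell_j$ with $\int(1-q)\{s-\ell_j(\omega)\}\,d\nu\to0$. The integrands are nonnegative, so $\ell_j(\omega)\to s$ in $L^1(\nu)$. The span of $1$ and $\omega$ is finite-dimensional and hence closed, so (19) would hold. Therefore $a_2<a_0$. A small positive constant $\phi$ now shows that $G(a_2)>0$, and so $F(a_2)>{\rm err}_0$. ∎

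For constant $q$, condition (19) says that the conditional Bayes error is constant, which is the case solved by Blum et al. (1998). With odds proportional to $\min(\tau,1-\tau)$, it holds for every $\nu$.

Under (19) the positive result extends to nonlinear rules. Recall that a statistical query learner sees the data only through approximations to expectations of bounded functions of a feature and its label (Kearns, 1998).

**Theorem 4.** *Fix $\nu$ and a mechanism $q$ satisfying (19) with $\ell$ known. Suppose that the Bayes' rule $R_0$ belongs to a class that is learnable in polynomial time from statistical queries, under every feature distribution, when the labels are free of noise. Then a rule with error at most ${\rm err}_0+\varepsilon$ can be learnt from the partially classified sample, with probability at least $1-\varepsilon$, in time polynomial in the problem size and $1/\varepsilon$.*

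**Proof of Theorem 4.** If $a_0=0$, every rule is optimal. Otherwise let $P^*$ have density $(1-q)s/a_0$ with respect to the distribution of $\mathbf Y$. Form $W$ from the coefficients of $\ell$, as in Section 4.1. Then

$$
E(W\mid\mathbf Y)=(1-q)s,\qquad E(V\mid\mathbf Y)=(1-q)sR_0(\mathbf Y).
$$

Any bounded query can be written as $\chi(\mathbf y,z)=\chi_0(\mathbf y)+z\chi_1(\mathbf y)$, and

$$
E_{P^*}\,\chi\{\mathbf Y,R_0(\mathbf Y)\}=E\{W\chi_0(\mathbf Y)+V\chi_1(\mathbf Y)\}/E(W).
$$

The right-hand side can be estimated from the partially classified sample. We can therefore run the noise-free learner under $P^*$ and obtain a rule with $P^*(\hat R\ne R_0)\le(1-q_{\max})\varepsilon$. Its excess error is at most $a_0P^*(\hat R\ne R_0)/(1-q_{\max})\le\varepsilon$. ∎

## 6 Discussion

The advantage of a partially classified sample survives the removal of the parametric model, and it can then be as large as the whole difference between chance and the Bayes error. The holder of a completely classified sample cannot obtain this advantage by deleting labels, because deletion with the required probabilities needs knowledge of the posterior. The missing-label indicators pass on part of the annotator's knowledge in a form that an efficient algorithm can use.

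The mechanisms that help here differ from those favoured by the Fisher information. In the normal model, the gain is greatest when the missing labels are sharply concentrated at the boundary. Theorem 3 instead singles out odds that are affine in the conditional Bayes error, at any overall level. This suggests an annotation protocol in which the odds of declining a case are proportional to the chance of misclassifying it.

The results have several limits. The lower bounds depend on the LWE assumption. They concern the worst distribution with a given $\nu$, and do not say that the normal model itself is hard. The algorithm is polynomial, but its degree is high and has not been optimized. Finally, when $F(a_2)<F(a_1)$, we have not determined where ${\rm err}_{\rm poly}$ lies between them. This case is not excluded for (5) when $\gamma<q(s_*)$. Settling it, and treating more than two classes, remain open.

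## Appendix

We prove Lemma 2. Three devices come from Diakonikolas et al. (2022): rejection sampling from LWE at a random frequency, deletion of frequencies near the edges of a support, and the passage to monomials in Section 4.2. We use nested ranges of frequencies on a cube to obtain the factor $1-\delta$ in (i), on which the exact constant in Theorem 1 depends.

Below, $\langle x\rangle$ is the distance from $x$ to the nearest integer, $|I|$ is Lebesgue measure, and $k$ is large.

### The two measures

Let $T_0$ be a large integer depending only on $\delta$, and put

$$
B=k^{-2},\quad T=T_0\lceil\sqrt k\,\rceil,\quad l_0=\frac1{16T},\quad l_1=(1+\delta)l_0,\quad c_0=\frac\delta{16},\quad c_1=0.
$$

Let $N'$ be the noise $k^{-3}N$ conditioned to lie in $[-B/2,B/2]$, and define

$$
\rho(x)=B^{-1}{\rm pr}\{\langle x+N'\rangle\le B/2\}.
$$

This function has period one and integrates to one over a period. It vanishes when $\langle x\rangle>B$.

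Let $I_1=[1-2l_1,1]$, which is contained in $[\frac12,1]$, and let

$$
\mathcal T=[-T,T]\cap\{\mathbb Z\cup(1-2l_1)^{-1}\mathbb Z\}.
$$

The set $\mathcal T$ has at most $4T+2$ points and contains $0$ and $\pm T$. To form $I_0$, start with the interval of half-length $l_0$ concentric with $I_1$. Delete every $K$ such that $\langle Kt'-c_0\rangle\le5B$ for some $t'\in\mathcal T$.

The point $t'=0$ deletes nothing, as $c_0>5B$. Every other point has $1\le|t'|\le T$, so $Kt'$ ranges over less than one period and a set of measure at most $10B$ is deleted. The total deleted measure is $O(k^{-3/2})$. Hence $|I_0|=2l_0\{1-O(1/k)\}$.

For $i=0,1$, define

$$
g_i(t)=\int_{I_i}\rho(Kt-c_i)\,dK,
$$

and let $\mu_i$ have density on $Q$ proportional to $g_i(\boldsymbol\sigma^T\mathbf x)$.

For $\mathbf x$ uniform on $Q$ and $K\in[\frac12,1]$, the $j$th Fourier coefficient of $K\boldsymbol\sigma^T\mathbf x$ modulo 1 is $\{\sin(\pi jK)/(\pi jK)\}^k$. The density of this variable therefore differs from one by at most $\sum_{j\ne0}\{2/(\pi|j|)\}^k=o(1)$. It follows that

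$$
\frac{d\mu_i}{d\mathbf x}=\{1+o(1)\}\,\frac{g_i(\boldsymbol\sigma^T\mathbf x)}{|I_i|}, \tag{20}
$$

where the $o(1)$ term does not depend on $\mathbf x$ or $\boldsymbol\sigma$.

### The separating polynomial

We compare $g_0$ and $g_1$ in three regions.

(a) Suppose that $|t|\ge T$. Then $|c_0/t|\le l_1-l_0$, so the shift $K\mapsto K-c_0/t$ maps $I_0$ into $I_1$. Hence $g_0(t)\le g_1(t)$.

(b) Suppose that $t$ is within $4B$ of $\mathcal T$. Then $\langle Kt-c_0\rangle>B$ for every $K\in I_0$. Hence $g_0(t)=0$.

(c) Suppose that $|t|\le T$ and that $t$ is more than $2B$ from $\mathcal T$. Both endpoints of the interval $tI_1$ are then more than $B$ from every integer, and its length is at most $1/4$. It therefore either contains one whole interval $[j-B,j+B]$, with $j\in\mathbb Z$, or meets none. Hence $g_1(t)$ is either $1/|t|$ or $0$. Also $g_0(t)\le1/|t|$, because $tI_0$ lies within one period.

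Let $t'<t''$ be consecutive points of $\mathcal T$ with $t''-t'>8B$. By (c) and continuity, $g_1$ is either positive throughout $(t'+2B,t''-2B)$ or zero throughout. In the second case, call the gap $(t',t'')$ *empty*. Define

$$
\tilde f(t)=\prod_{\text{empty gaps}}(t-t'-3B)(t-t''+3B).
$$

Let $f(\mathbf x)$ be $\tilde f(\boldsymbol\sigma^T\mathbf x)$ divided by the length of its coefficient vector as a polynomial in $\mathbf x$. Its degree is at most $D=8T+4$.

The set $\{\tilde f\le0\}$ is the union of the intervals $[t'+3B,t''-3B]$ over the empty gaps. The function $g_1$ vanishes there, so $\mu_1(H)=1$.

If $\tilde f(t)>0$, then $t$ falls under (a), or under (b), or under (c) with $g_1(t)=1/|t|$. In every case,

$$
g_0(t)\le g_1(t)\qquad\text{when }\tilde f(t)>0. \tag{21}
$$

By (20), $\mu_0\le(1+\delta)\{1+o(1)\}\mu_1$ on $H$. Hence $(1-\delta)\mu_0\le\mu_1$ on $H$ for large $k$.

To bound $\mu_0(H)$, suppose that $\tilde f(t)>0$ and $g_0(t)>0$. By (21), there are $K\in I_0$ and $K'\in I_1$ with $\langle Kt-c_0\rangle\le B$ and $\langle K't\rangle\le B$. Thus

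$$
c_0-2B\le|K-K'|\,|t|\le3l_0|t|,
$$

which gives $|t|\ge c_0/(4l_0)=4c_0T$. For such $t$,

$$
\frac{g_0(t)}{|I_0|}\le\frac{2l_0|t|+1}{l_0|t|}\le2+\frac4{c_0}.
$$

For uniform $\mathbf x$, the variable $\boldsymbol\sigma^T\mathbf x$ has mean zero and variance $k/12$. Chebyshev's inequality and (20) give

$$
\mu_0(H)\le\frac{2(2+4/c_0)}{192\,c_0^2T_0^2},
$$

which is at most $\delta$ if $T_0$ is large enough. This proves (i).

By (b) and the definition of an empty gap, both $g_0$ and $g_1$ vanish at all points less than $B$ from a root of $\tilde f$. Hence $|\tilde f(\boldsymbol\sigma^T\mathbf x)|\ge B^D$ almost surely under both measures. The absolute values of the coefficients of $\tilde f(\boldsymbol\sigma^T\mathbf x)$ sum to at most $(k+T)^D$. Therefore

$$
|f|\ge\{B/(k+T)\}^D=\exp\{-O(\sqrt k\log k)\}\ge2^{-k},
$$

which proves (ii).

### The sampling procedures

The sets $I_0$ and $I_1$ are finite unions of intervals with rational endpoints, and they do not depend on $\boldsymbol\sigma$. Procedure $i$ repeats the following round.

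1. Draw $K$ uniformly from $I_i$.
2. Draw pairs $(\mathbf a,c)$ from the source until $\mathbf a\in KQ$.
3. If $\langle c-c_i\rangle\le B/2$, output $\mathbf x=\mathbf a/K$ and stop.

Before the test in the third step, $\mathbf x$ is uniform on $Q$ and independent of $K$. Under the null source the test is independent of $\mathbf x$, so the output is uniform. Under the LWE source with its noise replaced by $N'$, the test is passed with probability $B\rho(K\boldsymbol\sigma^T\mathbf x-c_i)$, given $K$ and $\mathbf x$. The output then has distribution exactly $\mu_i$.

A pair is retained in the second step with probability $K^k\ge(1-2l_1)^k=\exp\{-O(\sqrt k)\}$. A round succeeds with probability $B\{1+o(1)\}$. We may therefore stop after $2^{O(\sqrt k)}$ pairs, and output a uniform point if no round has succeeded, at a cost of at most $2^{-k-1}$ in total variation. Replacing the noise by $N'$ in all these pairs costs at most $2^{O(\sqrt k)}\exp(-k^2/8)\le2^{-k-1}$. This proves (iii) and completes the proof of Lemma 2. ∎
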